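# Minimal and Maximal Divergence for Cyclic Matrix Product Approximation

Claude

*Autonomous unpublished manuscript*

**Abstract**

The cyclic matrix product format (tensor ring) of order $d$ with $\rho\times\rho$ matrices is in general not closed. If a border tensor is approximated with error $\varepsilon$, the smallest possible product of the norms of the cores grows like $\varepsilon^{-\kappa}$. For the 2-term format Hackbusch proved that the corresponding exponent is always $1/2$. We study the real and the complex cyclic format with fixed mode size $n\ge2$, fixed $\rho\ge60$ and growing order $d$. In the first part we show that $\kappa$ is a fraction with numerator and denominator at most $2^{Cd}$. The second part embeds systems of matrix completion type into the format, with an error control that does not depend on the size of the parameters. The third part gives the main result: for large $d$, every positive fraction with numerator and denominator at most $2^{cd}$ occurs. Hence the weakest divergence has exponent $2^{-\Theta(d)}$ and the strongest has exponent $2^{\Theta(d)}$. Moreover, the relative accuracy $d^{-1/2}$ can require parameters that are doubly exponential in $d$. The results are asymptotic, and the constant $c=c(\rho)>0$ given by the proof is extremely small.

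*Mathematics Subject Classification:* 15A69, 14N07, 14P10, 65F55

*Keywords:* tensor approximation, nonclosed tensor formats, tensor ring, matrix product states, divergence exponent

## 1 Introduction

The cost of a tensor format depends on the size of its parameters as well as on their number. If the format is not closed, its closure contains *border tensors* which do not belong to it. These can be approximated only with parameters tending to infinity (cf. De Silva–Lim [7], Hackbusch [11]).

The best known example is the $r$-term format. For $d\ge3$ and linearly independent $a,b$, the derivative of $\otimes^d(a+tb)$ at $t=0$ is a border tensor of the 2-term format. The centred difference quotient reaches the error $\varepsilon$ with terms of size $\varepsilon^{-1/2}$. Hackbusch [12] proved that $\varepsilon^{-1/2}$ is the exact rate for every border tensor of this format, whatever the order $d$.

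The second example in [12] is the *cyclic matrix product format*, also called tensor ring or periodic matrix product state. Let $\mathbb K\in\{\mathbb R,\mathbb C\}$ and $\mathbf V=\otimes^d\mathbb K^n$. A family $p$ of matrices $A^{(j)}_i\in\mathbb K^{\rho\times\rho}$ represents the tensor

$$\mathbf v(p)[i_1,\dots,i_d]=\operatorname{trace}\big(A^{(1)}_{i_1}\cdots A^{(d)}_{i_d}\big).\tag{1.1}$$

The set of these tensors is denoted by $\mathcal C_\rho$. Its nonclosedness is due to Landsberg–Qi–Ye [14]; see also [1, 4]. The format is intended for large $d$ and fixed $n$ and $\rho$, where the number $dn\rho^2$ of parameters is linear in $d$.

Hackbusch [12] asks whether the divergence in a nonclosed format can be weaker than $\varepsilon^{-1/2}$, or even arbitrarily weak. The opposite question, how strong it can be, matters for the methods of Christandl et al. [5, 6], which describe border tensors by polynomial curves of networks. For the $r$-term format, Lehmkuhl–Lickteig [15] give an exponential upper bound on the order of such curves, and Ganesh–Koiran–Oliveira [8] give polynomial bounds under additional hypotheses. Liu [16] derives rational rates for bilinear maps and arithmetic circuits of fixed size. We know of no earlier determination of the range of divergence rates of (1.1) for fixed $\rho$ and growing $d$.

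We show that, for each fixed $n\ge2$ and $\rho\ge60$, the rates occurring for some $d$ are exactly the powers $\varepsilon^{-\kappa}$ with positive rational $\kappa$. Here the parameter size is the product of the norms of the $d$ cores. The order needed to realise $\kappa=u/v$ in lowest terms is proportional to $\log(u+v)$. So the divergence can be arbitrarily weak, and it can also be so strong that the number of digits of the parameters is exponential in $d$. Both effects occur although every tensor in $\overline{\mathcal C_\rho}$ has a stable tensor train representation with ranks at most $\rho^2$.

In §2 we define the exponent and bound its numerator and denominator. In §3 we transfer the divergence behaviour of simple model systems to the format (1.1). This is the main difficulty. A cyclic representation is far from unique, and perturbation arguments fail when the parameters are much larger than $1/\varepsilon$. Lemma 3.2 resolves this by producing matrices of small rank from *arbitrary* cores, using coefficients bounded independently of the cores. In §4 we construct model systems with a prescribed exponent.

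The systems of §4 use classical ideas. Multiplication is expressed by von Staudt's incidence construction, which Goodman–Pollack–Sturmfels [9] combined with repeated squaring to force large coordinates. Repeated squaring also underlies the extremal examples for the effective Nullstellensatz (cf. Kollár [13]). Shitov [17] used matrix completion to prove a universality theorem for the tensor rank. After taking logarithms, Case A below resembles the shortest path structures with exponentially large weights of Bernstein–Bodwin–Wein [3].

## 2 Divergence Exponents of the Cyclic Format

Vectors and tensors carry the Euclidean norm, matrices the spectral norm. The Frobenius norm is written $\|\cdot\|_{\mathsf F}$. For a word $\mathbf i=(i_1,\dots,i_d)$ let $A_{\mathbf i}$ be the matrix product in (1.1). The size of $p$ is

$$|p|:=\prod_{j=1}^d\max_i\|A^{(j)}_i\|.$$

This is the analogue of the norm of an elementary tensor used in [12]. Note that $\|A_{\mathbf i}\|\le|p|$. Following [12], we set

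$$\delta_\rho(\mathbf w,\varepsilon):=\inf\{|p|:\ \|\mathbf v(p)-\mathbf w\|<\varepsilon\}.$$

The cores can be scaled so that all factors of $|p|$ equal $|p|^{1/d}$. Therefore, if one measures $p$ by its largest matrix, all exponents below are to be divided by $d$.

Upper bounds for $\delta_\rho$ will come from the usual orthogonalisation of tensor trains.

**Lemma 2.1** *For every $p$ there is some $p'$ with $\mathbf v(p')=\mathbf v(p)$ and $|p'|^2\le\sum_{\mathbf i}\|A_{\mathbf i}\|_{\mathsf F}^2$.*

**Proof.** A QR decomposition of the stacked matrices $A^{(1)}_i$ gives $A^{(1)}_i=Q_iR$ with $\sum_iQ_i^{\mathsf H}Q_i=I$. Move $R$ into the second core and continue in the same way. The products $A_{\mathbf i}$ do not change. In the end the matrices of the first $d-1$ cores have norm at most $1$, and the squared Frobenius norms in the last core add up to $\sum_{\mathbf i}\|A_{\mathbf i}\|^2_{\mathsf F}$. ∎

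The *height* of a positive fraction $u/v$ in lowest terms is $\max\{u,v\}$. The rationality in the next theorem is a standard consequence of semialgebraicity (cf. also [16]). We need the bound on the height.

**Theorem 2.2** *For every $\mathbf w\in\overline{\mathcal C_\rho}\setminus\mathcal C_\rho$ there are $c_{\mathbf w}>0$ and a rational number $\kappa(\mathbf w)>0$ with*

$$\delta_\rho(\mathbf w,\varepsilon)=c_{\mathbf w}\,\varepsilon^{-\kappa(\mathbf w)}(1+o(1))\qquad\text{as }\varepsilon\searrow0.$$

*The height of $\kappa(\mathbf w)$ is at most $2^{Cd}$, where $C$ depends only on $n$ and $\rho$.*

**Proof.** (a) The matricisation of $\mathbf v(p)$ separating the first $j$ directions from the others has rank at most $\rho^2$. This bound passes to the limit $\mathbf w$. Hence $\mathbf w$ has a tensor train representation with ranks at most $\rho^2$ (cf. [10, §12]). After padding with zeros, $-\mathbf w$ has the form (1.1) with matrices $W_i^{(j)}$ of size $\rho^2$. With $D_i^{(j)}:=\operatorname{diag}(A_i^{(j)},W_i^{(j)})$ we have

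$$\|\mathbf v(p)-\mathbf w\|^2=\operatorname{trace}\prod_{j=1}^d\Big(\sum_iD_i^{(j)}\otimes\overline{D_i^{(j)}}\Big).$$

Introduce the partial products on the right as additional unknowns. Express $\|A^{(j)}_i\|\le s_j$ by $s_j\ge0$ and $s_j^2I-A_i^{(j)\mathsf H}A^{(j)}_i=B_{ij}^{\mathsf H}B_{ij}$ with unknown matrices $B_{ij}$, and introduce the partial products of the $s_j$ as well. Then

$$\Sigma:=\{(\varepsilon,s):\ \|\mathbf v(p)-\mathbf w\|<\varepsilon\text{ and }|p|\le s\text{ for some }p\}$$

is the projection of a set defined by polynomials of degree at most $3$ in $O(d)$ real unknowns.

(b) Eliminating one block of $k$ quantified real variables from a formula of degree $D$ yields a quantifier-free formula of degree $D^{O(k)}$ (cf. [2, Theorem 14.16]). So $\Sigma$ is described by the signs of finitely many nonzero polynomials of degree at most $2^{Cd}$. Each point $(\varepsilon,\delta_\rho(\mathbf w,\varepsilon))$ lies on the boundary of $\Sigma$ and is therefore a zero of one of them. One polynomial $Q$ serves for a sequence $\varepsilon\to0$.

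(c) The function $\delta_\rho(\mathbf w,\cdot)$ is finite and semialgebraic. It tends to infinity as $\varepsilon\to0$, since otherwise equally scaled parameters would have a subsequence converging to a representation of $\mathbf w$. Its Puiseux expansion thus starts with $c_{\mathbf w}\varepsilon^{-\kappa}$, $\kappa>0$. The equation $Q(\varepsilon,\delta_\rho(\mathbf w,\varepsilon))=0$ requires two different monomials $\varepsilon^is^j$ and $\varepsilon^{i'}s^{j'}$ of $Q$ to have the same order. This means $\kappa=(i-i')/(j-j')$. ∎

We call $\kappa(\mathbf w)$ the *divergence exponent* of $\mathbf w$. For fixed $n,\rho,d$ only finitely many exponents occur.

## 3 Model Systems

### 3.1 Long Products Contain Matrices of Small Rank

For sets of integers, $I<J$ means that all elements of $I$ precede all elements of $J$.

**Lemma 3.1** *For all $k,s\in\mathbb N$ there are $L=L(k,s)$ and $C=C(k,s)$ with the following property. For any $Z_1,\dots,Z_L\in\mathbb K^k$ there are a point $Z$, subsets $I_1<\dots<I_s$ of $\{1,\dots,L\}$ and coefficients $c_j\in\mathbb K$ such that*

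$$Z=\sum_{j\in I_\mu}c_jZ_j,\qquad\sum_{j\in I_\mu}c_j=1,\qquad\sum_{j\in I_\mu}|c_j|\le C\qquad(1\le\mu\le s).$$

**Proof.** (a) Let $k=1$. Set $L_0:=1$ and $L_s:=2L_{s-1}+2$. We claim that, for $L_s$ numbers, there are an index $i$ and $s$ disjoint pairs $\{j,j+1\}$ with

$$|Z_i-Z_j|\le L_s|Z_{j+1}-Z_j|.$$

This is trivial for $s=0$. For $s\ge1$ choose a pair with maximal $|Z_{j+1}-Z_j|$. It satisfies the inequality for every $i$. On one side of it there remain at least $L_{s-1}$ consecutive indices. Among these the induction hypothesis provides $i$ and the other pairs.

For each pair we obtain $Z:=Z_i=(1-\theta)Z_j+\theta Z_{j+1}$ with $|\theta|\le L_s$. Hence $C=2L_s+1$ suffices.

(b) Let $k>1$, $L':=L(k-1,s)$ and $L:=L(1,L')$. Apply (a) to the first coordinates and use the resulting coefficients for the whole vectors. This gives $L'$ affine combinations, supported on successive sets, with the same first coordinate. Apply the induction hypothesis to their other coordinates. Affine combinations preserve the common first coordinate, so the assertion holds with $C=C(1,L')\,C(k-1,s)$. ∎

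The following lemma is the main tool. It makes no assumption on the matrices.

**Lemma 3.2** *For every $r_0$ there are $L$ and $C_*$ with the following property. Let $m,r\le r_0$ and $B^{(j)}_\ell\in\mathbb K^{r\times r}$ for $1\le j\le L$, $1\le\ell\le m$. Then there are an index $\ell^*$ and coefficients $\gamma(\mathbf l)\in\mathbb K$, $\mathbf l=(\ell_1,\dots,\ell_L)\in\{1,\dots,m\}^L$, with*

$$\sum_{\mathbf l}|\gamma(\mathbf l)|\le C_*,\qquad\gamma(\ell,\dots,\ell)=\begin{cases}1&\text{if }\ell=\ell^*,\\0&\text{otherwise,}\end{cases}\tag{3.1}$$

*such that $R:=\sum_{\mathbf l}\gamma(\mathbf l)\,B^{(1)}_{\ell_1}\cdots B^{(L)}_{\ell_L}$ has rank at most $r/m$.*

**Proof.** Take $L$ and $C$ from Lemma 3.1 with $k=r_0^2$ and $s=2r_0$. Write $B_{\mathbf l}$ for the product in $R$, and set

$$G_j:=\sum_\ell B^{(j)}_\ell,\qquad H_j:=\sum_\ell\ell\,B^{(j)}_\ell,\qquad G:=G_1\cdots G_L.$$

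(a) First assume that all $G_j$ are invertible. Define

$$Z_j:=G_1\cdots G_{j-1}\,H_j\,(G_1\cdots G_j)^{-1}.$$

For $j_1<\dots<j_h$, the matrix $Z_{j_1}\cdots Z_{j_h}G$ arises from $G_1\cdots G_L$ by replacing $G_j$ with $H_j$ at these positions. Hence

$$Z_{j_1}\cdots Z_{j_h}G=\sum_{\mathbf l}\ell_{j_1}\cdots\ell_{j_h}B_{\mathbf l}.\tag{3.2}$$

Apply Lemma 3.1 to the matrices $Z_j$ and put $\xi_\mu(\mathbf l):=\sum_{j\in I_\mu}c_j\ell_j$. Then $|\xi_\mu|\le Cm$ and $\xi_\mu(\ell,\dots,\ell)=\ell$. For $h\le s$ and arbitrary $\zeta_1,\dots,\zeta_h\in\mathbb C$ we have

$$\prod_{\mu=1}^h(Z-\zeta_\mu I)\;G=\sum_{\mathbf l}\prod_{\mu=1}^h\big(\xi_\mu(\mathbf l)-\zeta_\mu\big)\,B_{\mathbf l}.\tag{3.3}$$

To see this, insert $Z=\sum_{j\in I_\mu}c_jZ_j$ into the $\mu$-th factor and expand. Since $I_1<\dots<I_s$, every term is of the form (3.2).

(b) The discs $|\zeta-\ell|<1/2$, $1\le\ell\le m$, are disjoint. One of them, with centre $\ell^*$, contains at most $r/m$ eigenvalues of $Z$, counted with algebraic multiplicity. Let $\zeta_1,\dots,\zeta_h$ list all other eigenvalues, with multiplicity, and the numbers $\ell\in\{1,\dots,m\}\setminus\{\ell^*\}$. Then $h\le r+m\le s$. Set

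$$\gamma(\mathbf l):=\prod_{\mu=1}^h\frac{\xi_\mu(\mathbf l)-\zeta_\mu}{\ell^*-\zeta_\mu}.$$

The $\mu$-th factor equals $1+(\xi_\mu-\ell^*)/(\ell^*-\zeta_\mu)$, so its modulus is at most $1+2m(C+1)$. This gives (3.1) with $C_*$ depending only on $r_0$.

By (3.3), $R$ is a multiple of $\prod_\mu(Z-\zeta_\mu I)\,G$. The product over $\mu$ annihilates the generalised eigenspaces of all eigenvalues outside the chosen disc. Thus $\operatorname{rank}R\le r/m$. If $\mathbb K=\mathbb R$, the nonreal $\zeta_\mu$ occur in conjugate pairs. Then $R$ is real, and we replace $\gamma$ by its real part.

(c) In the general case replace each $B_1^{(j)}$ by $B_1^{(j)}+\eta I$ and let $\eta\to0$. Along a subsequence, $\ell^*$ is constant and the bounded coefficients $\gamma$ converge. Both (3.1) and the rank bound hold in the limit. ∎

### 3.2 The Transfer Statement

The notation $\langle x,y\rangle=x^{\mathsf T}y$ is used for both fields.

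**Definition 3.3** A *model system* consists of the following data.

(i) A finite bipartite graph without isolated vertices. Its vertices are called *rows* $a$ and *columns* $b$, and its edge set is $\Omega$. We require a sequence of *stages*, each a set of at most 22 vertices, such that every edge is contained in a stage and the stages containing a given vertex are consecutive.

(ii) *Channels* $c=1,\dots,q$ of dimensions $k_c\in\{1,3\}$ with $\sum_ck_c\le4$, and a nonempty set $\Gamma_b$ of channels for each column $b$.

(iii) *Targets* $m^c_{ab}\in\mathbb K$ for $(a,b)\in\Omega$ and $c\in\Gamma_b$.

An *assignment* consists of scalars $\lambda_{ab}$ for $(a,b)\in\Omega$ and vectors $x_a^c,y_b^c\in\mathbb K^{k_c}$, where $y^c_b=0$ for $c\notin\Gamma_b$. Let $x_a$ and $y_b$ be the vectors obtained by concatenating all channels. We associate three numbers with an assignment:

$$\operatorname{res}:=\max_{(a,b)\in\Omega,\ c\in\Gamma_b}\big|\lambda_{ab}\langle x_a^c,y_b^c\rangle-m^c_{ab}\big|,\qquad S:=\max_{(a,b)\in\Omega}|\lambda_{ab}|\,\|x_a\|\,\|y_b\|,$$

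$$\Theta:=\max_{(a,b),(a',b')\in\Omega}\ \max_{c,c'}\ \big|\lambda_{ab}\lambda_{a'b'}\langle x_a^c,y^c_{b'}\rangle\langle x^{c'}_{a'},y^{c'}_b\rangle\big|^{1/2}.$$

The size $S$ will give upper bounds and $\Theta$ lower bounds. The residual and $\Theta$ are invariant under the changes of basis

$$x^c_a\mapsto D_cx^c_a,\qquad y_b^c\mapsto D_c^{-\mathsf T}y_b^c\qquad(D_c\text{ invertible}).\tag{3.4}$$

They are also invariant if one $x_a$ or $y_b$ is multiplied by a nonzero scalar and the $\lambda_{ab}$ of the incident edges are divided by it.

**Proposition 3.4** *Let $n\ge2$ and $\rho\ge60$. There is a constant $C_\rho$, depending only on $\rho$, with the following property. For every model system with $\nu$ vertices and every $d\ge C_\rho\nu$ there is a tensor $\mathbf w\in\otimes^d\mathbb K^n$ in which each target $m_{ab}^c$ occupies between $1$ and $\rho^3$ positions, all other entries are zero, and the following holds.*

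*(a) For every assignment there is a family $p$ of $\rho\times\rho$ matrices with $\|\mathbf v(p)-\mathbf w\|\le C'\operatorname{res}$ and $|p|\le C'S$. Here $C'$ depends only on $\rho$ and the system.*

*(b) For every family $p$ of $\rho\times\rho$ matrices there is an assignment with*

$$\operatorname{res}\le C_\rho\|\mathbf v(p)-\mathbf w\|,\qquad\Theta\le C_\rho|p|.$$

*If all $k_c=1$, statement (b) also holds for matrices of size $2\rho-60$.*

The proof occupies §§3.3–3.5.

### 3.3 Construction of the Tensor

**Layers and states.** Run through the stages, letting the vertices enter and leave one at a time. Between two stages, departures come first. Number these $2\nu$ events by $q+1,\dots,q+2\nu$, and let $t^-(u)<t^+(u)$ be the times at which $u$ enters and leaves. At most 22 of the intervals $[t^-(u),t^+(u)]$ contain a given time. For an edge $(a,b)$ set $t_{ab}:=\max\{t^-(a),t^-(b)\}$. Both $t_{ab}$ and $t_{ab}+1$ belong to the intervals of $a$ and $b$.

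We use $T:=q+2\nu+1$ *layers*. Layer $t$ has the following *states*:

- $P_c$, of dimension $k_c$, for every channel $c$;
- $Q_c$, of dimension $k_c$, for every channel $c$, provided that $t\ge2$;
- every vertex $u$ with $t^-(u)\le t\le t^+(u)$, of dimension $1$.

The dimensions add up to at most $30$, and to at most $8$ if $t\le q$.

**Copies.** We say that $P_c$ is *tested* in layer $c$, a row $a$ in layer $t^-(a)$, and a column $b$ in layer $t^+(b)$. Each layer tests at most one state. In that layer, the tested state of dimension $k$ is replaced by $m$ copies, where

$$m:=\rho-29\quad\text{if }k=1,\qquad m:=\lfloor\rho/4\rfloor+1\quad\text{if }k=3.$$

The total dimension of each layer is still at most $\rho$. For $k=3$ this follows from $8+3\rho/4\le\rho$. If $\rho'$ is a matrix size admitted in Proposition 3.4b, then

$$\rho'/m<k+1.\tag{3.5}$$

**Routes.** A *route* $(c,a,b,c')$ is given by an edge $(a,b)$, a channel $c$ and a channel $c'\in\Gamma_b$. It is the sequence of states

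$$P_c\ \ (t<t^-(a)),\qquad a\ \ (t^-(a)\le t\le t_{ab}),\qquad b\ \ (t_{ab}<t\le t^+(b)),\qquad Q_{c'}\ \ (t>t^+(b)).$$

It is *closed* if $c=c'$. A route passes through a tested state in exactly three layers, namely $c$, $t^-(a)$ and $t^+(b)$.

**Words.** Take $L$ and $C_*$ from Lemma 3.2 with $r_0=2\rho$. In each layer, give the states, including all copies, distinct codes in $\{1,2\}^\beta$ with $\beta:=\lceil\log_2\rho\rceil$. A layer occupies $\beta L$ consecutive directions of the tensor. The *word* of a state is its code repeated $L$ times. The remaining $d-\beta LT$ directions are placed at the end and carry the index $1$. This is possible if $C_\rho$ is large enough.

A route together with a choice of three copies now determines a word of length $d$. Different routes or choices give different words. We define $\mathbf w$ to be $m^c_{ab}$ at all words of the closed route $(c,a,b,c)$, and zero at words which belong to no closed route.

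### 3.4 Proof of Proposition 3.4a

For $t<T$ we define a block matrix $K_t$. Its block rows are the states of layer $t$, and its block columns are those of layer $t+1$. The nonzero blocks are:

- the identity in position $(z,z)$, for each state $z$ present in both layers;
- $x_a^c$ in position $(P_c,a)$, if $t+1=t^-(a)$;
- $\lambda_{ab}$ in position $(a,b)$, if $t=t_{ab}$;
- $(y^c_b)^{\mathsf T}$ in position $(b,Q_c)$, if $t=t^+(b)$.

The matrix $K_T$ leads from layer $T$ to layer $1$. It has identity blocks in the positions $(Q_c,P_c)$ and no others. Each copy inherits all blocks of the state it replaces. All matrices are padded with zeros to size $\rho$.

Consider a direction in layer $t$ which carries the $h$-th letter of the code. For this direction, let $A_i$ be the coordinate projection onto the states whose $h$-th letter is $i$. In the last direction of the layer, multiply these projections from the right by $K_t$. In the remaining directions at the end use $A_1=I$. All other matrices are zero.

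The product of the projections in a layer vanishes unless the indices form the word of a state, in which case it projects onto that state. Layer $1$ has only states $P_c$, and only the block rows $Q_{c'}$ of $K_T$ are nonzero. Hence $A_{\mathbf i}\ne0$ only if $\mathbf i$ is a word of a route $(c,a,b,c')$. In that case $A_{\mathbf i}$ contains the block $\lambda_{ab}x_a^c(y_b^{c'})^{\mathsf T}$ in the block row of the initial state and in the block column of $P_{c'}$, or of each of its copies. All other blocks vanish.

The trace is $\lambda_{ab}\langle x^c_a,y^c_b\rangle$ for $c=c'$ and zero otherwise. This gives $\|\mathbf v(p)-\mathbf w\|\le C'\operatorname{res}$. Moreover, $\|A_{\mathbf i}\|_{\mathsf F}\le\sqrt\rho\,S$ for each of the at most $16\rho^3|\Omega|$ words of routes. Lemma 2.1 gives a representation of the same tensor with size at most $C'S$. ∎

### 3.5 Proof of Proposition 3.4b

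Let $p$ be arbitrary, with an admitted matrix size $\rho'$. Consider the layer testing a state $z$ of dimension $k$. Let $B^{(j)}_\ell$ be the product of the matrices of $p$ along the $j$-th repetition of the code of the $\ell$-th copy. Lemma 3.2 yields coefficients $\gamma_z$ and a matrix $R_z$, whose rank is at most $k$ by (3.5). Write

$$R_z=U_zV_z^{\mathsf T},\qquad U_z,V_z\in\mathbb K^{\rho'\times k}.$$

For $z=P_c$ we use the subscript $c$.

For a route $\pi=(c,a,b,c')$, form the product of the matrices of $p$ along its word, but use $R_c$, $R_a$ and $R_b$ in its three tested layers. The result is

$$M_\pi=N_c\,R_c\,N_{ca}\,R_a\,N_{ab}\,R_b\,N_{bc'}.$$

Here each $N$ is a product over the intermediate directions and depends only on its subscripts. Define an assignment by

$$x^c_a:=V_c^{\mathsf T}N_{ca}U_a,\qquad\lambda_{ab}:=V_a^{\mathsf T}N_{ab}U_b,\qquad(y_b^c)^{\mathsf T}:=V_b^{\mathsf T}N_{bc}N_cU_c\quad(c\in\Gamma_b).$$

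Cyclicity of the trace gives

$$\operatorname{trace}M_{(c,a,b,c)}=\lambda_{ab}\langle x^c_a,y^c_b\rangle,\tag{3.6}$$

$$\operatorname{trace}\big(M_{(c,a,b,c')}M_{(c',a',b',c)}\big)=\lambda_{ab}\lambda_{a'b'}\langle x_a^c,y^c_{b'}\rangle\langle x^{c'}_{a'},y^{c'}_b\rangle.\tag{3.7}$$

By construction, $M_\pi=\sum_{\mathbf i}\gamma_\pi(\mathbf i)A_{\mathbf i}$, where the nonzero coefficients are products of values of $\gamma_c$, $\gamma_a$ and $\gamma_b$. Hence $\sum_{\mathbf i}|\gamma_\pi(\mathbf i)|\le C_*^3$.

Every word in the support of $\mathbf w$ repeats a single code in each layer. By (3.1), $\gamma_\pi$ vanishes at all words of this kind except for one word of $\pi$, where it equals $1$. For a closed route we conclude that $\sum_{\mathbf i}\gamma_\pi(\mathbf i)\mathbf w[\mathbf i]=m^c_{ab}$. With (3.6) this yields

$$\big|\lambda_{ab}\langle x^c_a,y^c_b\rangle-m^c_{ab}\big|=\Big|\sum_{\mathbf i}\gamma_\pi(\mathbf i)\,(\mathbf v(p)-\mathbf w)[\mathbf i]\Big|\le C_*^3\|\mathbf v(p)-\mathbf w\|.$$

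Finally, $\|M_\pi\|\le C_*^3|p|$ and $\operatorname{rank}M_\pi\le1$. So the left-hand side of (3.7) has modulus at most $C_*^6|p|^2$, which proves $\Theta\le C_*^3|p|$. ∎

## 4 Border Tensors with a Prescribed Exponent

### 4.1 Results

Throughout this section, $\mathbb K\in\{\mathbb R,\mathbb C\}$, $n\ge2$ and $\rho\ge60$ are fixed.

**Theorem 4.1** *There is a constant $C$, depending only on $\rho$, with the following property. If $\kappa>0$ is a rational number of height $H$ and $d\ge C\log(2H)$, then there is a tensor $\mathbf w\in\overline{\mathcal C_\rho}\setminus\mathcal C_\rho$ of order $d$, with entries in $\{0,\pm1\}$, such that $\kappa(\mathbf w)=\kappa$.*

By Theorem 2.2, the condition on $d$ is necessary up to the constant.

**Corollary 4.2** *As $d\to\infty$, the smallest divergence exponent of $\mathcal C_\rho$ is $2^{-\Theta(d)}$ and the largest is $2^{\Theta(d)}$. There are border tensors $\mathbf w$ for which every polynomial curve $p(t)$ with $\mathbf v(p(t))=t^h\mathbf w+O(t^{h+1})$ has $h\ge2^{\Omega(d)}$.*

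**Proof.** Combine Theorem 2.2 with Theorem 4.1 for $\kappa=1/H$ and $\kappa=H$, where $H=\lfloor\frac12e^{d/C}\rfloor$. For the last statement divide one core of $p(t)$ by $t^h$. The error is then $O(t)$ and the size is $O(t^{-h})$, so that $\kappa(\mathbf w)\le h$. ∎

An exponent describes only the limit $\varepsilon\to0$. The next theorem shows that the strong divergence is already present at low accuracy, and that almost doubling the matrix size does not remove it.

**Theorem 4.3** *There is a constant $c>0$, depending only on $\rho$, with the following property. If $M:=\min\{d,\varepsilon^{-2}\}\ge1/c$, there is a tensor $\mathbf w\in\overline{\mathcal C_\rho}\setminus\mathcal C_\rho$ of order $d$ with $\|\mathbf w\|=1$ and*

$$\delta_\rho(\mathbf w,\varepsilon)\ \ge\ \delta_{2\rho-60}(\mathbf w,\varepsilon)\ \ge\ \exp(\exp(cM)).$$

Since $\delta_\rho(\mathbf u,\varepsilon/2)\ge\delta_\rho(\mathbf w,\varepsilon)$ whenever $\|\mathbf u-\mathbf w\|\le\varepsilon/2$, the effect also occurs for tensors $\mathbf u$ which belong to $\mathcal C_\rho$.

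### 4.2 Points and Lines

Let $f,g\ge2$ be even integers. We build a configuration of formal *lines* and *points*. Each line $b$ has a type in $\{1,2,3\}$ and a degree $e(b)\in\mathbb N_0$. Each point is a triple $(b_1,b_2,b_3)$ of lines of the types $1,2,3$ with

$$e(b_1)=e(b_2)+e(b_3).$$

We start with lines $E_1,E_2,E_3$ of degree $0$, the point $O=(E_1,E_2,E_3)$, and a line $X_1$ of type 1 and degree 1. A *gate* takes two lines $X,X'$ of type 1, which may coincide. It adds new lines $X'',Y,Z$ of the types $1,2,3$ and the three points

$$(X,Y,E_3),\qquad(X',E_2,Z),\qquad(X'',Y,Z).\tag{4.1}$$

Thus $e(Y)=e(X)$, $e(Z)=e(X')$, and the output $X''$ has degree $e(X)+e(X')$.

Starting from $X_1$, we reach a line $X_f$ of degree $f$ by the binary method: each gate either doubles the current line or combines it with $X_1$. A second, separate chain leads to a line $X_g$ of degree $g$. Altogether there are at most $2\log_2(fg)$ gates. Both chains end with a doubling, so all lines of the types 2 and 3 have degree at most $\frac12\max\{f,g\}$.

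Points will be rows and lines will be columns. Each point is joined to its three lines by *incidence edges*. We use one stage for each gate, first along one chain and then along the other. It contains the current line, the six new vertices, and the seven *permanent* vertices $E_1,E_2,E_3,O,X_1,X_f,X_g$. Below we add at most seven further permanent vertices, and each additional edge has a permanent endpoint. Therefore Definition 3.3(i) is satisfied.

For $0<\varepsilon<1$ the *intended value* of a line is

$$\alpha_b:=\tau^{e(b)}\qquad\text{with }\tau:=\varepsilon^{1/g}.\tag{4.2}$$

At each point these values satisfy $\alpha_{b_1}=\alpha_{b_2}\alpha_{b_3}$.

### 4.3 Distinction of Cases

**Lemma 4.4** *For even $f,g\ge2$ there is a model system with $O(\log(fg))$ vertices and edges and with targets in $\{0,\pm1\}$ such that, for all sufficiently small $\varepsilon>0$,*

*(a) some assignment has $\operatorname{res}\le\varepsilon$ and $S\lesssim\varepsilon^{-f/(2g)}$;*

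*(b) every assignment with $\operatorname{res}\le\varepsilon$ has $\Theta\gtrsim\varepsilon^{-f/(2g)}$.*

*The constants in (a) and (b) may depend on $f$ and $g$.*

For $f\ge g$ (Case A), the relations $\alpha_{b_1}=\alpha_{b_2}\alpha_{b_3}$ are imposed with a small *relative* error. They then remain meaningful for values far below $\varepsilon$. For $f<g$ (Case B), they are imposed with a small *absolute* error. This needs no reciprocals of the values and so permits weak divergence.

### 4.4 Case A: $f\ge g$

We use three channels of dimension 1. For a line $b$ of type 1, 2 or 3, let $\Gamma_b$ be $\{1,3\}$, $\{2,3\}$ or $\{1,2\}$, respectively. All targets of incidence edges are $1$. There is one further edge $(O,X_g)$, with target $1$ in channel 1 and target $0$ in channel 3.

**Proof of Lemma 4.4a.** For a point $a=(b_1,b_2,b_3)$ set $x_a:=(\alpha_{b_1},\alpha_{b_2},1)$ with the values (4.2). For a line with $\Gamma_b=\{c,c'\}$, $c<c'$, set $y_b^c:=1$, $y^{c'}_b:=\alpha_b$ and $\lambda_{ab}:=1/x^c_a$. All targets are met exactly, except that the target $0$ is missed by $\tau^g=\varepsilon$.

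Now apply (3.4) with $D_1=\tau^{-f/2}$ and $D_2=D_3=1$. The quotients $x_a^1/x_a^3$, $x_a^2/x_a^3$ and $x_a^1/x_a^2$ become powers of $\tau$ with the exponents

$$e(b_1)-f/2,\qquad e(b_2),\qquad e(b_3)-f/2.$$

These lie in $[-f/2,f/2]$. Since $|\lambda_{ab}x_a^cy^c_b|\le1$ for all edges and channels, we obtain

$$S\le3\max_{a,c,c'}|x_a^c/x_a^{c'}|\le3\tau^{-f/2}=3\varepsilon^{-f/(2g)}.\qquad∎$$

**Proof of Lemma 4.4b.** We prove the explicit estimate

$$\Theta\ge\tfrac12\,(2\varepsilon)^{-f/(2g)}\,e^{-44f\varepsilon}\qquad\text{if }\operatorname{res}\le\varepsilon,\quad0<\varepsilon\le\tfrac12.\tag{4.3}$$

The incidence edges show that all $x^c_a$ and all $y_b^c$ with $c\in\Gamma_b$ are nonzero. By (3.4) we may assume $x_O=(1,1,1)$. For $\Gamma_b=\{c,c'\}$, $c<c'$, set $u(b):=\log|y_b^c/y_b^{c'}|$. Since $|\log|1+z||\le2|z|$ for $|z|\le\frac12$, every incidence edge $(a,b)$ gives

$$\big|u(b)-\log|x^{c'}_a/x^c_a|\big|\le4\varepsilon.$$

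Hence $|u(E_i)|\le4\varepsilon$, and $|u(b_1)-u(b_2)-u(b_3)|\le12\varepsilon$ at every point. The three points (4.1) imply $|u(X'')-u(X)-u(X')|\le44\varepsilon$. By induction along the chains,

$$|u(X)-e(X)\,u(X_1)|\le44\,\varepsilon\,(e(X)-1).$$

The edge $(O,X_g)$ yields $u(X_g)\ge\log\frac1{2\varepsilon}$. Using the last estimate for $X_g$ and then for $X_f$, we get

$$u(X_f)\ge\frac fg\log\frac1{2\varepsilon}-88f\varepsilon.$$

In the definition of $\Theta$ choose an incidence edge $(a,b)$ with $b=X_f$, the edge $(a',b')=(O,E_1)$, and $c=3$, $c'=1$. Because $x^1_O=x^3_O$,

$$\Theta^2\ge|\lambda_{ab}x^3_ay^3_b|\;e^{u(X_f)}\;|\lambda_{a'b'}x^3_{a'}y^3_{b'}|\ge\tfrac14e^{u(X_f)}.$$

This proves (4.3). ∎

### 4.5 Case B: $f<g$

We use one channel of dimension 3 and one of dimension 1. Both belong to every $\Gamma_b$, and all targets in the scalar channel are $1$. In this subsection, $x_a$ and $y_b$ denote the three-dimensional parts only.

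The *standard vector* of a line with value $\alpha$ is

$$(1,0,-\alpha),\qquad(0,1,-\alpha),\qquad(1,-\alpha,0)\qquad\text{for type }1,2,3.\tag{4.4}$$

The component containing $\alpha$ is called *free*, and the other two are *fixed*. We add the permanent rows $F_1,F_2,F_3,\infty$ and the permanent columns $F'_1,F'_2,F_3'$. The edges and their targets in the three-dimensional channel are as follows.

1. Each edge $(F_i,F'_l)$ has the target $1$ for $i=l$ and $0$ otherwise.
2. Each incidence edge has the target $0$. Each point is also joined to $F'_3$ with target $1$.
3. If the $i$-th component of a line $b$ is fixed, there is an edge $(F_i,b)$ with this component as target.
4. If the $i$-th component of $b\in\{E_1,E_2,E_3,X_g\}$ is free, there is an edge $(F_i,b)$. Its target is $0$ for $b=X_g$ and $-1$ otherwise.
5. The edge $(\infty,F_1')$ has the target $0$, and $(\infty,X_f)$ has the target $1$.

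**Proof of Lemma 4.4a.** Set all $\lambda_{ab}$ and all entries of the scalar channel to $1$. Assign the $i$-th unit vector to $F_i$ and $F'_i$. With the values (4.2), assign the standard vectors to the lines, $(\alpha_{b_1},\alpha_{b_2},1)$ to the points, and $(0,0,-\tau^{-f})$ to $\infty$. Only the free component of $X_g$ misses its target, by $\tau^g=\varepsilon$.

Let $s:=\tau^{-f/2}$ and apply (3.4) with $D=\operatorname{diag}(1,1,1/s)$. Then all columns are $O(s)$, and all rows except $\infty$ are $O(1)$. The row $\infty$ is $O(s)$, while its two neighbours $(1,0,0)$ and $(1,0,-1/s)$ are $O(1)$. Hence $S\lesssim s=\varepsilon^{-f/(2g)}$. ∎

**Proof of Lemma 4.4b.** For an indirect proof, assume that there are assignments with $\operatorname{res}\le\varepsilon$ and

$$\Theta^2=o(\varepsilon^{-f/g})\tag{4.5}$$

along a sequence $\varepsilon\to0$.

*Normalisation.* All entries of the scalar channel are nonzero, and we scale the rows and columns so that they equal $1$. Then $\lambda_{ab}=1+O(\varepsilon)$, and $\langle x_a,y_b\rangle$ differs from its target by $O(\varepsilon)$ on each edge. Taking the scalar channel as $c'$ in the definition of $\Theta$, we also get $|\langle x_a,y_b\rangle|\lesssim\Theta^2$ for *all* rows $a$ and columns $b$.

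By item 1, the vectors of $F_1,F_2,F_3$ are linearly independent. Using (3.4), we make them the unit vectors. The vectors of $F'_1,F_2',F_3'$ are then the unit vectors up to $O(\varepsilon)$. Consequently,

$$\|x_a\|\lesssim\Theta^2\qquad\text{for every row }a.\tag{4.6}$$

For a line $b$ we now define $\alpha_b$ as the negative of the free component of $y_b$. By item 3, $y_b$ is the standard vector (4.4) with value $\alpha_b$, up to $O(\varepsilon)$. By item 4, $\alpha_{E_i}=1+O(\varepsilon)$ and $\alpha_{X_g}=O(\varepsilon)$.

*The gate relations.* Let $\eta:=\varepsilon(1+\max\|x_a\|)$, where the maximum is taken over all points. Since $f<g$, (4.5) and (4.6) imply $\eta\to0$. By item 2, the vector $(\xi_1,\xi_2,\xi_3)$ of a point $(b_1,b_2,b_3)$ satisfies

$$\begin{aligned}\xi_3&=1+O(\eta),&\xi_1&=\alpha_{b_1}\xi_3+O(\eta),\\ \xi_2&=\alpha_{b_2}\xi_3+O(\eta),&\xi_1&=\alpha_{b_3}\xi_2+O(\eta).\end{aligned}\tag{4.7}$$

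Therefore $\alpha_{b_1}=(\alpha_{b_2}+O(\eta))\,\alpha_{b_3}+O(\eta)$. For the points (4.1) this becomes

$$\begin{aligned}\alpha_Y&=(1+O(\eta))\,\alpha_X+O(\eta),\\ \alpha_Z&=(1+O(\eta))\,\alpha_{X'}+O(\eta),\\ \alpha_{X''}&=(\alpha_Y+O(\eta))\,\alpha_Z+O(\eta).\end{aligned}\tag{4.8}$$

*Boundedness.* Suppose that $\alpha_{X_1}$ stays away from zero along a subsequence. By (4.8), the same holds for the output of every gate. This contradicts $\alpha_{X_g}=O(\varepsilon)$. Hence $\alpha_{X_1}\to0$. Now (4.8) shows that all $\alpha_b$ are bounded, and (4.7) shows that the vectors of all points are bounded. Thus $\eta=O(\varepsilon)$.

*Conclusion.* With this improved error, (4.8) gives

$$\alpha_{X_g}=\alpha_{X_1}^{\,g}+O(\varepsilon),\qquad\alpha_{X_f}=\alpha_{X_1}^{\,f}+O(\varepsilon).$$

It follows that $\alpha_{X_1}=O(\varepsilon^{1/g})$ and $\alpha_{X_f}=O(\varepsilon^{f/g})$. Hence $\|y_{X_f}-y_{F_1'}\|=O(\varepsilon^{f/g})$. On the other hand, item 5 states that

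$$\langle x_\infty,\,y_{X_f}-y_{F'_1}\rangle=1+O(\varepsilon).$$

So $\|x_\infty\|\gtrsim\varepsilon^{-f/g}$, in contradiction to (4.5) and (4.6). ∎

### 4.6 Proofs of the Theorems

**Proof of Theorem 4.1.** Let $\kappa=u/v$ in lowest terms, and set $f:=4u$, $g:=2v$. Then $f/(2g)=\kappa$, and the system of Lemma 4.4 has $O(\log(2H))$ vertices. For $d\ge C\log(2H)$, Proposition 3.4 provides a tensor $\mathbf w$ with entries in $\{0,\pm1\}$. The parts (a) of Lemma 4.4 and Proposition 3.4 give $\mathbf w\in\overline{\mathcal C_\rho}$ and $\delta_\rho(\mathbf w,\varepsilon)\lesssim\varepsilon^{-\kappa}$. The parts (b) give $\delta_\rho(\mathbf w,\varepsilon)\gtrsim\varepsilon^{-\kappa}$. In particular, $\delta_\rho(\mathbf w,\cdot)$ is unbounded, so that $\mathbf w\notin\mathcal C_\rho$. ∎

**Proof of Theorem 4.3.** The first inequality follows by padding the matrices with zeros. For the second one, use Case A with $g=2$ and $f=2^N$, where $N:=\lfloor c_1M\rfloor$ and $c_1=c_1(\rho)>0$ is small. We take $c$ so small that $M\ge1/c$ makes $N$ large.

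The system has $O(N)$ vertices and edges. Since $N\le c_1d$, Proposition 3.4 applies for small $c_1$. As in the previous proof, it gives a border tensor $\mathbf w_0$, and $1\le\|\mathbf w_0\|\le C_1\sqrt N$ holds with $C_1=C_1(\rho)$. Set $\mathbf w:=\mathbf w_0/\|\mathbf w_0\|$.

Let $p$ consist of matrices of size $2\rho-60$, and assume $\|\mathbf v(p)-\mathbf w\|<\varepsilon$. Multiply one core by $\|\mathbf w_0\|$ and apply Proposition 3.4b. Because $N\le c_1\varepsilon^{-2}$, the resulting assignment satisfies

$$\operatorname{res}\le C_\rho C_1\sqrt{c_1},\qquad\Theta\le C_\rho C_1\sqrt N\,|p|.$$

For small $c_1$ the residual is at most $1/200$. Then (4.3), applied with the bound $1/200$, gives

$$\Theta\ge\tfrac12\,100^{f/4}e^{-0.22f}\ge2^{f-1}.$$

Hence $|p|\ge2^{2^N-1}/(C_\rho C_1\sqrt N)$. This is at least $\exp(\exp(cM))$ for all $M\ge1/c$, if $c$ is small enough. ∎

### 4.7 Remarks on the Constants

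The length $L$ obtained from Lemma 3.1 is a tower of exponentials whose height is of order $\rho^2$. The constants in Theorems 4.1 and 4.3 inherit this size. The theorems determine the growth in $d$, but they do not provide examples of an order met in computations.

The threshold $60$ has not been optimised. The method does not cover small matrix sizes such as $\rho=2$. We also leave open whether, for fixed $\varepsilon$, the quantity $\delta_\rho(\mathbf w,\varepsilon)$ is bounded over the unit tensors in $\overline{\mathcal C_\rho}$ of all orders. For $\rho\ge60$ and small $\varepsilon$, Theorem 4.3 shows that such a bound would have to be at least $\exp(\exp(c\,\varepsilon^{-2}))$.
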